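# The price of imputation in semi-supervised Gaussian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to fit a linear model with missing covariates is to impute them linearly from an estimated covariance matrix and then run weighted least squares. Risebrow and Berrett (2026) proved a sharp rate for this method when the number $K$ of missingness patterns is fixed. We determine how far their guarantee extends as $K$ grows. The data are Gaussian and missing completely at random, the covariance has condition number at most $\kappa>1$, and sample sizes are at least polynomial in the dimension. Suppose that the covariance is estimated from the unlabelled data. With inverse-variance weights, the worst-case squared error exceeds their rate by a factor $\{1+\Theta((\kappa-1)^2/\kappa)\}^K$, attained when the pattern sample sizes decrease geometrically. With the best possible weights, one per pattern and chosen with hindsight, the worst-case factor is $K\exp\{-\Theta(\sqrt{\log K})\}$, and explicit weights achieve it. When the noise is small, both lower bounds extend to every sufficiently accurate covariance estimator that ignores the responses. The loss is due to the method: an estimator that averages each coordinate separately attains the rate with no dependence on $K$.

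## 1 Introduction

### 1.1 Motivation

When several studies are merged, each usually records its own subset of the covariates. A sample of complete covariate vectors, even without responses, can be used to predict the missing entries. The regression is then fitted to the completed data, with less weight given to the noisier studies.

Risebrow and Berrett (2026) analyse this procedure in two regimes. In one, the number of patterns is a constant. In the other, it is unrestricted, but all covariates are observed about equally often. They also ask whether one procedure can be optimal for structured and unstructured missingness alike. It is natural to hope that theirs is, and that the dependence of their constant on the number of patterns is an artefact of the proof. We address three questions.

- How does the error of imputation grow with the number of patterns?
- Can better weights, or a better estimate of the covariance, remove this growth?
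- Is the growth shared by all estimators?

### 1.2 Formal setting

Fix $\kappa>1$ and put $\tau=(\kappa-1)^2/(4\kappa)$. Let $\mathcal P_\kappa$ be the class of distributions of $(X,Y)\in\mathbb R^p\times\mathbb R$ with
$$X\sim N(0,\Sigma),\qquad Y\mid X\sim N(X^T\beta^*,\sigma^2),\qquad \kappa^{-1/2}I\preceq\Sigma\preceq\kappa^{1/2}I,\qquad \|\beta^*\|\le1,\qquad\sigma>0 .$$
Any other known bound on $\|\beta^*\|$ is handled by rescaling $Y$.

The patterns $O_1,\dots,O_K$ are distinct non-empty sets whose union is $[p]$. We observe $n_k$ copies of $(X_{O_k},Y)$ for each $k$, and $N$ unlabelled copies of $X$, all independent. Define
$$d_k=\operatorname{Var}(Y\mid X_{O_k}),\qquad \pi_k=\frac{n_k}{d_k},\qquad a_j=\sum_{k:\,j\in O_k}\pi_k,\qquad \mathcal R=\sum_{j=1}^p\frac1{a_j}+\frac pN .$$
Let $\hat\phi_k$ be the least squares coefficient of $Y$ on $X_{O_k}$ within pattern $k$, and let $\hat d_k$ be the mean squared residual. Replacing $d_k$ by $\hat d_k$ defines $\hat\pi_k$ and $\hat a_j$.

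Given a positive-definite $\hat\Sigma$ and weights $D\in(0,\infty)^K$, the *imputation estimator* is
$$\hat\beta(D)=\arg\min_\beta\sum_{k=1}^KD_k\sum_{i\text{ in pattern }k}\Big\{Y_i-(X_i)_{O_k}^T\hat\Sigma_{O_kO_k}^{-1}(\hat\Sigma\beta)_{O_k}\Big\}^2. \tag{1}$$
Unless stated otherwise, $\hat\Sigma$ is the second moment matrix of the unlabelled sample. For weights comparable to $1/d_k$ and large enough samples, Theorem 1 of Risebrow and Berrett (2026) bounds the risk of (1) by $G\mathcal R$, where $G$ depends on $K$. We study the worst-case size of the ratio $\|\hat\beta-\beta^*\|^2/\mathcal R$.

### 1.3 Existing work

Regression imputation goes back to Buck (1960), and its weighted form to Dagenais (1973) and Beale and Little (1975); see Little (1992) for a review. For a single incomplete pattern, Gourieroux and Monfort (1981) observed that the weighting should also reflect the error in the imputation coefficients. Our capped weights follow that idea.

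For many patterns and known $\Sigma$, Cheng, Cheng and Duchi (2023) show that $D_k=1/d_k$ is asymptotically the best choice in (1) under Gaussian designs. Chandrasekher, El Alaoui and Montanari (2020) give guarantees for imputation in sparse regression when the conditional means of the covariates are known. The closest work is Risebrow and Berrett (2026), which allows an estimated $\Sigma$ and sub-Gaussian covariates. Their minimax lower bounds apply to all estimators, and so cannot detect a loss specific to (1). We know of no earlier lower bound on how that loss grows with $K$.

The estimator (1) is a matrix-weighted average, and such averages can lie far from the quantities being averaged (Chamberlain and Leamer, 1976). Stewart (1989) and Todd (1990) proved that weighted least squares solutions are bounded uniformly in the weights. Forsgren and Sporre (2001) extended this to non-negative combinations of semidefinite weight matrices. Lemma 2 below is a quantitative bound of this type. Lemma 5 is a perturbed form of the layered least squares limit of Vavasis and Ye (1996). The proof of Lemma 3 controls an inverse through a polynomial expansion, as do Demko, Moss and Smith (1984).

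### 1.4 Contributions and outline

- In Section 2 we show that inverse-variance weights lose a factor exponential in $K$ in the worst case, however close $\kappa$ is to one. The base is $1+\Theta(\tau)$, with universal implied constants. The constant $G$ above therefore cannot be made subexponential.
- In Section 3 we show that optimal weights lose a factor $K\exp\{-\Theta(\sqrt{\log K})\}$ in the worst case. The lower bound holds for all weights simultaneously.
- In Section 4 we give an estimator with no loss. We also show that, in large samples, pooling all recorded covariates in $\hat\Sigma$ repairs (1) when $\sigma$ is bounded below. Our lower bounds show that this restriction on $\sigma$ cannot be dropped.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Table 1.** The worst-case $0.9$-quantile of $\|\hat\beta-\beta^*\|^2/\mathcal R$ over designs with at most $K$ patterns, for large $K$. The constant $c_0$ is universal, and the others depend only on $\kappa$.

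| Procedure | Worst-case ratio | Required $\min(N,n_1,\dots,n_K)$ |
|---|---|---|
| Imputation, inverse-variance weights | between $(1+c_0\tau)^K$ and $C(1+2\tau)^K$ | $Cp$ |
| Imputation, best weights | $K\exp\{-\Theta(\sqrt{\log K})\}$ | $Cp^2$ |
| Imputation, pooled $\hat\Sigma$, inverse-variance weights | at most $C(1+\sigma^{-2})$ | $Cp^4$ |
| Coordinatewise averaging | at most $C$ | $Cp$ |

### 1.5 Notation

The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{S_r}$ for the Schatten $r$-norm. The standard basis vectors are $e_j$, and $\mathbf 1$ is a vector of ones. Vectors and matrices indexed by $O_k$ are padded with zeros where necessary. We abbreviate $\Sigma_k=\Sigma_{O_kO_k}$, $\hat\Sigma_k=\hat\Sigma_{O_kO_k}$ and $\Delta=\hat\Sigma-\Sigma$.

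## 2 Results for inverse-variance weights

We begin with an informal account of the mechanism.

**Example 1.** Let $X_0$, $\zeta_\ell$ and $\zeta'_\ell$ be independent standard normal variables, and let $Y$ be $X_0$ plus noise. For $\ell\in[L]$ and $h>2$, set
$$V_\ell=h\zeta_\ell,\qquad W_\ell=h\zeta_\ell+\zeta_{\ell+1}+\zeta_\ell' .$$
The patterns, in decreasing order of sample size, are
$$\{W_1\},\qquad\{X_0,V_1,\dots,V_L\},\qquad\{X_0,W_{\ell-1},V_{\ell-1},W_\ell\}\quad(\ell=2,\dots,L).$$

Write $u=\hat\Sigma(\hat\beta-\beta^*)$. Imputing $X_0$ in the first pattern puts an error of order $N^{-1/2}$ into $u_{W_1}$. Each later pattern is too small to overrule its predecessors. It therefore treats their error as its own sampling noise, and adjusts its new coordinate to match. Since
$$\mathbb E(W_\ell\mid X_0,W_{\ell-1},V_{\ell-1})=\tfrac h2(W_{\ell-1}-V_{\ell-1}), \tag{2}$$
each adjustment multiplies the error by about $h/2$. This example uses strong correlations, but many weak correlations can produce the same effect.

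### 2.1 Upper bound

**Theorem 1.** *Consider any patterns and any $P\in\mathcal P_\kappa$, with $N\ge Cp$ and $n_k\ge Cp$ for all $k$. Take either $D_k=1/d_k$ for all $k$, or $D_k=1/\hat d_k$ for all $k$. With probability at least $0.9$,*
$$\|\hat\beta(D)-\beta^*\|^2\le C\Big\{\sum_{j=1}^p\frac1{a_j}+(1+2\tau)^K\frac pN\Big\}.$$

### 2.2 Lower bound

In our lower bounds the covariates are indexed by $0,\dots,p-1$, and $\beta^*=e_0$. The noise level $\sigma$ is fixed in advance, and we set
$$\pi_k^0=n_k\big/\big(\sigma^2+\mathbb 1\{0\notin O_k\}\big).$$
This agrees with $\pi_k$ up to a factor of two in our constructions. We allow any positive-definite covariance estimator that satisfies the following two assumptions.

**Assumption 1.** Under every $P\in\mathcal P_\kappa$, we have $\|\hat\Sigma-\Sigma\|\le(p/N)^{1/3}$ with probability at least $0.9$.

**Assumption 2.** One of the following holds.

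- (a) $\hat\Sigma$ is a function of the unlabelled sample.
- (b) $\hat\Sigma$ is a function of all recorded covariates, labelled and unlabelled, and $\sum_{k:\,0\in O_k}n_k\le N$.

The unlabelled second moment matrix satisfies Assumptions 1 and 2(a) when $N\ge Cp$.

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for every $\kappa>1$ and $K\ge C$, some family of at most $K$ patterns on $p\le2K$ covariates has the following property. Suppose that $N\ge Cp$ and, for all $k$,*
$$n_k\ge Cp,\qquad \pi_k^0\ge CpN,\qquad \pi^0_{k+1}\le c\,\pi^0_k. \tag{3}$$
*Let $\hat\Sigma$ satisfy Assumptions 1 and 2. Then there is $P\in\mathcal P_\kappa$ with noise level $\sigma$ under which, with probability at least $1/4$,*
$$\|\hat\beta(D)-\beta^*\|^2\ge(1+c_0\tau)^K\,\mathcal R$$
*simultaneously for all $D$ such that $1/2\le D_kd_k\le2$ for every $k$.*

On the same event, the estimated weights $1/\hat d_k$ lie in the stated range. Under Assumption 2(a) we may take $\sigma=1$, and unit weights are then covered too. Under Assumption 2(b), condition (3) requires $\sigma$ to be small.

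To illustrate, take $\sigma=1$, $\kappa=1.01$ and $N=K^2$, with labelled sample sizes satisfying (3). The lower bound diverges exponentially as $K\to\infty$. On the same data, the estimator of Proposition 1 below has squared error $O(1/K)$ with probability at least $0.9$.

## 3 Results for arbitrary weights

### 3.1 Upper bound

Example 1 suggests limiting the influence of very large patterns. Put $K_*=\min(K,p)$ and $N_*=N/\sqrt{K_*}$, and define
$$D_k^{\rm cap}=\frac1{\hat d_k}\min\Big\{1,\frac{N_*}{\min_{j\in O_k}\hat a_j}\Big\}.$$

**Theorem 3.** *Consider any patterns and any $P\in\mathcal P_\kappa$, with $N\ge Cp^2$ and $n_k\ge Cp^2$ for all $k$. With probability at least $0.9$,*
$$\|\hat\beta(D^{\rm cap})-\beta^*\|^2\le CK_*\exp\big(-c\sqrt{\log K_*}\big)\,\mathcal R .$$

### 3.2 Lower bound

The next result shows that the factor in Theorem 3 has the correct form, including its sub-polynomial correction.

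**Theorem 4.** *For every $\kappa>1$ and $K\ge C$, some family of at most $K$ patterns on $p\le K\exp(C\sqrt{\log K})$ covariates has the following property. Suppose that, for all $k$,*
$$N\ge p^7,\qquad n_k\ge N/p,\qquad \pi_k^0\ge p^2N. \tag{4}$$
*Let $\hat\Sigma$ satisfy Assumptions 1 and 2. Then there is $P\in\mathcal P_\kappa$ with noise level $\sigma$ under which, with probability at least $3/4$,*
$$\inf_{D}\|\hat\beta(D)-\beta^*\|^2\ge K\exp\big(-C\sqrt{\log K}\big)\,\mathcal R ,$$
*where the infimum is over all positive weights.*

The infimum is taken inside the probability, so the weights may depend on all the data and on $\beta^*$. Condition (4) requires no imbalance between the sample sizes: under Assumption 2(a) we may take $\sigma=1$ and all $n_k$ equal. Assumption 2(b) is compatible with (4) when $\sigma^2\le p^{-3}$. Expressed in terms of the dimension, Theorems 3 and 4 give a worst-case factor of $p\exp\{-\Theta(\sqrt{\log p})\}$.

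The construction uses many independent chains of covariates, and each pattern plays a different role in different chains. A symmetry argument then shows that no set of weights can protect all the chains at once.

## 4 Removing the dependence on the number of patterns

### 4.1 Two upper bounds

Within pattern $k$, the vector $\hat\Sigma_k\hat\phi_k$ estimates $(\Sigma\beta^*)_{O_k}$. The estimator (1) combines these vectors using matrix weights. We can instead combine them one coordinate at a time, in the spirit of the moment estimators of Loh and Wainwright (2012) and Wang et al. (2019):
$$\tilde\beta=\hat\Sigma^{-1}\tilde\gamma,\qquad\tilde\gamma_j=\frac1{\hat a_j}\sum_{k:\,j\in O_k}\hat\pi_k(\hat\Sigma_k\hat\phi_k)_j .$$

**Proposition 1.** *Consider any patterns and any $P\in\mathcal P_\kappa$, with $N\ge Cp$ and $n_k\ge Cp$ for all $k$. With probability at least $0.9$, $\|\tilde\beta-\beta^*\|^2\le C\mathcal R$.*

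This applies throughout the settings of Theorems 2 and 4. Those theorems therefore compare imputation with a rate that can be achieved.

Alternatively, we can change $\hat\Sigma$. The *pooled* estimator averages $X_jX_l$ over all records, labelled or not, that contain both covariates. We replace it by $I$ if it is not positive-definite.

**Proposition 2.** *Consider any patterns and any $P\in\mathcal P_\kappa$, with $N\ge Cp^4$ and $n_k\ge Cp^4$ for all $k$. Use the pooled $\hat\Sigma$ and $D_k=1/\hat d_k$ in (1). With probability at least $0.9$, $\|\hat\beta(D)-\beta^*\|^2\le C(1+\sigma^{-2})\mathcal R$.*

### 4.2 Discussion

The losses above arise when the labelled data are much more precise than the imputation model. When $N\ge\sum_k\pi_k$ and all samples have size at least $Cp^2$, inverse-variance weights lose only a constant factor; see the remark after the proof of Theorem 3.

Our lower bounds concern estimators of the form (1). They do not cover imputation models that use the responses. They also leave the fixed-$K$ and balanced results of Risebrow and Berrett (2026) intact. We have not determined the exact base in Theorems 1 and 2, or the constant multiplying $\sqrt{\log K}$ in Theorems 3 and 4.

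## References

Beale, E. M. L. and Little, R. J. A. (1975). Missing values in multivariate analysis. *J. R. Stat. Soc. B* 37.

Buck, S. F. (1960). A method of estimation of missing values in multivariate data suitable for use with an electronic computer. *J. R. Stat. Soc. B* 22.

Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. *J. R. Stat. Soc. B* 38.

Chandrasekher, K. A., El Alaoui, A. and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

Cheng, C., Cheng, G. and Duchi, J. (2023). Collaboratively learning linear models with structured missing data. arXiv:2307.11947.

Dagenais, M. G. (1973). The use of incomplete observations in multiple regression analysis: a generalized least squares approach. *J. Econometrics* 1.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

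Forsgren, A. and Sporre, G. (2001). On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM J. Matrix Anal. Appl.* 23.

Gohberg, I. C. and Krein, M. G. (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society.

Gourieroux, C. and Monfort, A. (1981). On the problem of missing data in linear models. *Rev. Econ. Stud.* 48.

Little, R. J. A. (1992). Regression with missing X's: a review. *J. Amer. Statist. Assoc.* 87.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.

Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38.

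Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174.

## A Proofs of upper bounds

### A.1 Preliminary lemmas

Let $\hat G_k$ be the second moment matrix of the covariates in pattern $k$. Define
$$\phi_k=\Sigma_k^{-1}(\Sigma\beta^*)_{O_k},\quad r_k=\beta^*-\phi_k,\quad \xi_k=\hat\phi_k-\phi_k,\quad\Omega_k=\Sigma_k^{-1},\quad\hat\Omega_k=\hat\Sigma_k^{-1}\hat G_k\hat\Sigma_k^{-1}.$$
Then $(\Sigma r_k)_{O_k}=0$. Hence $\phi_k^T\Sigma\phi_k+r_k^T\Sigma r_k=\beta^{*T}\Sigma\beta^*$, and so $\|\phi_k\|,\|r_k\|\le\sqrt\kappa$.

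Put $t_k=n_kD_k$, $T=\sum_kt_k$, $\alpha_j=\sum_{k:\,j\in O_k}t_k$ and $S=\sum_kt_k\Omega_k$. With $\alpha=\operatorname{diag}(\alpha_j)$, we have $\kappa^{-1/2}\alpha\preceq S\preceq\kappa^{1/2}\alpha$. For a collection $f$ of vectors $f_k\in\mathbb R^{O_k}$, define
$$\mathsf A(f)=\arg\min_u\sum_kt_k(u_{O_k}-f_k)^T\Omega_k(u_{O_k}-f_k)=S^{-1}\sum_kt_k\Omega_kf_k .$$
Define $\hat S$ and $\hat{\mathsf A}$ in the same way from the $\hat\Omega_k$. Completing the square within each pattern in (1) and substituting $u=\hat\Sigma(\beta-\beta^*)$ gives
$$\hat\Sigma(\hat\beta-\beta^*)=\hat{\mathsf A}(f),\qquad f_k=\hat\Sigma_k\hat\phi_k-(\hat\Sigma\beta^*)_{O_k}=\hat\Sigma_k\xi_k-(\Delta r_k)_{O_k}. \tag{5}$$
We call the two terms on the right the *sampling part* and the *imputation part*.

Let $\mathcal F$ be generated by all recorded covariates and the $\hat d_k$. By Gaussian linear model theory, $n_k\hat d_k/d_k\sim\chi^2_{n_k-|O_k|}$, independently of the recorded covariates. Given $\mathcal F$, the $\xi_k$ are independent with laws $N(0,\pi_k^{-1}\hat G_k^{-1})$.

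Suppose that $N,n_k\ge Cp$. Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1), chi-squared tail bounds and a union bound over $K\le2^p$ patterns show that
$$E_L=\big\{\|\hat G_k-\Sigma_k\|\le C\sqrt{p/n_k}\text{ and }1/2\le\hat d_k/d_k\le2\text{ for all }k\big\}$$
has probability at least $0.99$. For the unlabelled second moment matrix, so does $E_U=\{\|\Delta\|\le C\sqrt{p/N}\}$.

If $\|\Delta\|\le\eta$ and $\|\hat G_k-\Sigma_k\|\le\eta$ with $\eta\le c$, then $\|\hat\Omega_k-\Omega_k\|\le C\eta$, and the eigenvalues of $\hat\Sigma$ and $\hat\Omega_k$ lie in $[c,C]$. In that case $\|\hat\beta-\beta^*\|$ and $\|\hat{\mathsf A}(f)\|$ agree up to constants. We also use that, for any matrix $M$,
$$\operatorname{Var}(X^TMX)\le2\kappa\|M\|_F^2. \tag{6}$$

**Lemma 1.** *Suppose that $\|\hat\Omega_k-\Omega_k\|\le\eta\le c$ for all $k$. Let $f$ be arbitrary and $\hat u=\hat{\mathsf A}(f)$.*

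1. *We have $\hat u=\mathsf A(f)+\mathsf A(f')$, where $\|f_k'\|\le C\eta\|f_k-\hat u_{O_k}\|$.*
2. *We have $\|\hat u-\mathsf A(f)\|^2\le C\eta^2\sum_kt_k\|f_k\|^2/\min_j\alpha_j$.*
3. *If $\hat\Sigma$ and $t$ are $\mathcal F$-measurable and $t_k\le2\pi_k$, then $\mathbb E\{\|\hat{\mathsf A}((\hat\Sigma_k\xi_k)_k)\|^2\mid\mathcal F\}\le C\sum_j1/\alpha_j$.*

*Proof.* The equation $\sum_kt_k\hat\Omega_k(\hat u_{O_k}-f_k)=0$ gives part 1, with $f_k'=\Omega_k^{-1}(\hat\Omega_k-\Omega_k)(f_k-\hat u_{O_k})$.

Comparing each minimiser with $u=0$ gives
$$\sum_j\alpha_j\mathsf A(f')_j^2\le C\sum_kt_k\|f_k'\|^2,\qquad\sum_kt_k\|f_k-\hat u_{O_k}\|^2\le C\sum_kt_k\|f_k\|^2 .$$
Part 2 follows.

Finally, $\hat\Sigma_k\xi_k$ has conditional covariance $\pi_k^{-1}\hat\Omega_k^{-1}$. The expectation in part 3 therefore equals $\operatorname{tr}\{\hat S^{-1}(\sum_kt_k^2\pi_k^{-1}\hat\Omega_k)\hat S^{-1}\}\le2\operatorname{tr}\hat S^{-1}$, and $\hat S\succeq c\alpha$. ∎

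The next lemma plays the role of Lemma 4 of Risebrow and Berrett (2026), with a base that tends to one as the condition number does.

**Lemma 2.** *Suppose that every $\hat\Omega_k$ has condition number at most $\kappa'$, and put $\tau'=(\kappa'-1)^2/(4\kappa')$. For all positive weights and all $f$,*
$$\|\hat{\mathsf A}(f)\|\le\max_k\|f_k\|\sum_{i=1}^K(1+\tau')^{i/2}.$$

*Proof.* Write $u=\hat{\mathsf A}(f)$ and $\bar f=\max_k\|f_k\|$. Let $U\subseteq[p]$ be such that $u_{U^c}\ne0$. Stationarity in the direction $u_{U^c}$ gives
$$\sum_kt_k\,u_{O_k\setminus U}^T\hat\Omega_k(u_{O_k}-f_k)=0 .$$
Hence there is a $k$ such that $y=u_{O_k\setminus U}$ is non-zero and $y^T\hat\Omega_k(x+y-f_k)\le0$, where $x=u_{O_k\cap U}$.

The Kantorovich inequality states that $\|\hat\Omega_ky\|\le\sqrt{1+\tau'}\,y^T\hat\Omega_ky/\|y\|$. By Pythagoras, the component of $\hat\Omega_ky$ orthogonal to $y$ has norm at most $\sqrt{\tau'}\,y^T\hat\Omega_ky/\|y\|$. Since $x\perp y$, we obtain $\|y\|\le\sqrt{\tau'}\|u_U\|+\sqrt{1+\tau'}\,\bar f$. Therefore
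$$\|u_{U\cup O_k}\|=(\|u_U\|^2+\|y\|^2)^{1/2}\le\sqrt{1+\tau'}\,(\|u_U\|+\bar f).$$
Start from $U=\emptyset$ and repeat. Each step adds a new pattern, so $u_{U^c}=0$ after at most $K$ steps. ∎

Define the linear map $\mathcal G:\mathbb R^p\to\mathbb R^{p\times p}$ by $\mathcal Gv=\sum_kt_k\Omega_kv\,r_k^T$. The $j$th coordinate of $\mathsf A(((\Delta r_k)_{O_k})_k)$ is then the trace inner product $\langle\mathcal GS^{-1}e_j,\Delta\rangle$.

**Lemma 3.** *For all positive weights and all $j$, we have $\|\mathcal GS^{-1}e_j\|_F^2\le CT/\alpha_j$. Moreover, for every $x\ge1$,*
$$\sum_{j:\,\alpha_j\ge T/x}\|\mathcal GS^{-1}e_j\|_F^2\le Cp\,x\exp(-c\sqrt{\log x}).$$

*Proof.* By rescaling, we may assume that $\|r_k\|\le1$ and that each $\Omega_k$ has eigenvalues in $[1/\kappa,1]$ on $\mathbb R^{O_k}$. View $\mathcal G$ as a $p^2\times p$ matrix, and put
$$\tilde{\mathcal G}=\mathcal G\alpha^{-1/2},\qquad Q=I-\alpha^{-1/2}S\alpha^{-1/2},\qquad\gamma=1-1/\kappa .$$
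Then $\|Q\|\le\gamma$. Cauchy–Schwarz gives $\|\mathcal Gv\|_F\le\sum_kt_k\|v_{O_k}\|\le\sqrt T\|\alpha^{1/2}v\|$, so $\|\tilde{\mathcal G}\|\le\sqrt T$. The first claim now follows from
$$\mathcal GS^{-1}=\sum_{n\ge0}\tilde{\mathcal G}Q^n\alpha^{-1/2}. \tag{7}$$

We also have two Frobenius bounds. Each column of $\tilde{\mathcal G}\alpha^{-1/2}=\mathcal G\alpha^{-1}$ has norm at most one. The $j$th column of $\alpha^{1/2}Q\alpha^{-1/2}$ is $\sum_{k:\,j\in O_k}(t_k/\alpha_j)(I-\Omega_k)e_j$, which has norm at most $\gamma$. Thus
$$\|\tilde{\mathcal G}\alpha^{-1/2}\|_F\le\sqrt p,\qquad\|\alpha^{1/2}Q\alpha^{-1/2}\|_F\le\gamma\sqrt p .$$

Let $A,B$ be positive diagonal matrices and $\vartheta\in(0,1]$. The three-lines theorem for Schatten norms (Gohberg and Krein, 1969, Chapter III, §13), applied to $z\mapsto A^zMB^z$, gives
$$\|A^\vartheta MB^\vartheta\|_{S_{2/\vartheta}}\le\|M\|^{1-\vartheta}\|AMB\|_F^\vartheta .$$
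Consequently,
$$\|\tilde{\mathcal G}\alpha^{-\vartheta/2}\|_{S_{2/\vartheta}}\le T^{(1-\vartheta)/2}p^{\vartheta/2},\qquad\|\alpha^{\vartheta/2}Q\alpha^{-\vartheta/2}\|_{S_{2/\vartheta}}\le\gamma p^{\vartheta/2}.$$

Let $\Pi$ be the projection onto the coordinates with $\alpha_j\ge T/x$. Take $\vartheta=1/(n+1)$ and factorise
$$\tilde{\mathcal G}Q^n\alpha^{-1/2}\Pi=(\tilde{\mathcal G}\alpha^{-\vartheta/2})\,(\alpha^{\vartheta/2}Q\alpha^{-\vartheta/2})^n\,(\alpha^{-(1-\vartheta)/2}\Pi).$$
The last factor has operator norm at most $(x/T)^{(1-\vartheta)/2}$. By Hölder's inequality for Schatten norms, the Frobenius norm of the product is at most
$$\sqrt{px}\;\gamma^nx^{-1/(2n+2)}\le\sqrt{px}\;\gamma^{(n-1)/2}\exp\big\{-\sqrt{\log(1/\gamma)\log x}\big\}.$$
The last step applies the arithmetic–geometric mean inequality to $(n+1)\log(1/\gamma)$ and $(\log x)/(n+1)$. Summing over $n$ in (7) and squaring proves the second claim. ∎

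### A.2 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Work on $E_L\cap E_U$, where $\pi_k/2\le t_k\le2\pi_k$. By Lemma 1(3) and Markov's inequality, the sampling part of (5) contributes at most $C\sum_j1/a_j$ to the squared error, outside an event of probability $0.04$.

If the constant in the sample size condition is large enough, Lemma 2 applies with $\tau'=2\tau$. Since $\|\Delta r_k\|\le C\sqrt{p/N}$, the imputation part contributes at most $C(1+2\tau)^Kp/N$. ∎

*Proof of Theorem 3.* The weights depend only on the labelled data. On $E_L$ they satisfy
$$t_k\le2\pi_k,\qquad\alpha_j\ge\min(\hat a_j,N_*),\qquad T\le K_*N_*=\sqrt{K_*}N .$$
For the last bound, let $j(k)$ minimise $\hat a_j$ over $O_k$. Then $t_k\le N_*\hat\pi_k/\hat a_{j(k)}$. The patterns sharing a value of $j(k)$ thus have total weight at most $N_*$, and there are at most $K_*$ such values.

By Lemma 1(3), on $E_L\cap E_U$ the sampling part has conditional mean square at most $C\sqrt{K_*}\mathcal R$.

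For the imputation part, Lemma 1(2) applies on $E_L\cap E_U$ with $\eta^2\le C/p$. Replacing $\hat{\mathsf A}$ by $\mathsf A$ therefore costs at most
$$\frac{CT}{N\min_j\alpha_j}\le C\sqrt{K_*}\sum_j\frac1{a_j}+\frac{CK_*}N\le C\sqrt{K_*}\mathcal R$$
in squared norm. Given the labelled data, (6) bounds the mean square of what remains by $CN^{-1}\sum_j\|\mathcal GS^{-1}e_j\|_F^2$.

We use the first bound of Lemma 3 for the coordinates with $\hat a_j<N_*$. The other coordinates have $\alpha_j\ge N_*\ge T/K_*$, so the second bound applies to them with $x=K_*$. The total is at most
$$C\sqrt{K_*}\sum_j\frac1{a_j}+CK_*e^{-c\sqrt{\log K_*}}\frac pN .$$
Since $\sqrt{K_*}\le CK_*e^{-c\sqrt{\log K_*}}$, two applications of Markov's inequality finish the proof. ∎

*Remark.* For $D_k=1/\hat d_k$, the same argument with only the first bound of Lemma 3 gives squared error at most $C(1+\sum_k\pi_k/N)\sum_j1/a_j$ with probability at least $0.9$.

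### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $j\in O_k$ put $w_{kj}=\hat\pi_k/\hat a_j$. With $f$ as in (5), the $j$th coordinate of $\hat\Sigma(\tilde\beta-\beta^*)$ is the convex combination $\sum_kw_{kj}(f_k)_j$.

On $E_L\cap E_U$, its sampling part has conditional mean square at most $C\sum_kw_{kj}^2/\pi_k\le C/a_j$. Its imputation part is $-e_j^T\Delta\sum_kw_{kj}r_k$. Given the labelled data, this has mean square at most $C/N$ by (6). Sum over $j$ and apply Markov's inequality. ∎

*Proof of Proposition 2.* Condition on values $\hat d_k\in[d_k/2,2d_k]$. This leaves the law of the recorded covariates unchanged, and gives $t_k\le2n_k/\sigma^2$. Let $n_{il}$ be the number of labelled records containing both $i$ and $l$. Applying (6) to each record gives, for any fixed $M$,
$$\mathbb E\langle M,\Delta\rangle^2\le C\sum_{i,l}\frac{M_{il}^2}{N+n_{il}}. \tag{8}$$
With $g_k=\Delta_{O_kO_k}\phi_k$, it follows that
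$$\mathbb E\|\Delta\|_F^2\le\frac{Cp^2}N,\qquad\mathbb E\|\Delta\beta^*\|^2\le\frac{Cp}N,\qquad\mathbb E\sum_kt_k\|g_k\|^2\le\frac{Cp^2}{\sigma^2}.$$
In particular, outside an event of probability $0.02$, the pooled matrix is positive-definite and Lemma 1 applies with $\eta\le C/p$. Part 3 of that lemma controls the sampling part.

The imputation part of $f_k$ is $g_k-(\Delta\beta^*)_{O_k}$, which $\hat{\mathsf A}$ maps to $\hat{\mathsf A}(g)-\Delta\beta^*$. By Lemma 1(2), replacing $\hat{\mathsf A}(g)$ by $\mathsf A(g)$ costs at most $C\sigma^{-2}\sum_j1/a_j$ in mean square on this event.

Finally, $\mathsf A(g)_j=\langle M,\Delta\rangle$, where $M=\sum_kt_ky_k\phi_k^T$ and $y_k=\Omega_kS^{-1}e_j$. Cauchy–Schwarz gives $M_{il}^2\le2\sigma^{-2}n_{il}\sum_kt_k(y_k)_i^2(\phi_k)_l^2$. By (8),
$$\mathbb E\,\mathsf A(g)_j^2\le C\sigma^{-2}\sum_kt_k\|y_k\|^2\le C\sigma^{-2}(S^{-1})_{jj}\le C\sigma^{-2}/a_j .$$
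Markov's inequality completes the proof. ∎

## B Proofs of lower bounds

### B.1 Preliminary constructions

**The hypotheses.** Write $X=(X_0,Z)$ with $Z\sim N(0,\Gamma)$. In each construction, the eigenvalues of $\Gamma$ lie in a compact subinterval of $(\kappa^{-1/2},\kappa^{1/2})$ that depends only on $\kappa$. Let $P_\theta$ be the distribution with $\operatorname{Var}(X_0)=1$, $\operatorname{Cov}(Z,X_0)=\theta$ and $\beta^*=e_0$.

We only use $\|\theta\|\le\sqrt{p/N}\le c$. Then $P_\theta\in\mathcal P_\kappa$, $\theta^T\Gamma^{-1}\theta\le1/2$ and $\pi_k^0\le\pi_k\le2\pi_k^0$. Either (3) or (4) therefore gives $\mathcal R\le2p/N$.

**Lemma 4.** *Under Assumption 2, let $Q_\theta$ be the law of the data from which $\hat\Sigma$ is computed. If $\theta^T\Gamma^{-1}\theta=\theta'^T\Gamma^{-1}\theta'$, then*
$$1+\chi^2(Q_\theta,Q_{\theta'})\le\exp(CN\|\theta-\theta'\|^2).$$

*Proof.* Covariate records without $X_0$ have a law that does not depend on $\theta$. At most $2N$ other records are used, and by data processing we may suppose that they are complete.

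Given $Z$, the variable $X_0$ is normal with mean $\theta^T\Gamma^{-1}Z$. Its conditional variance $s^2\ge1/2$ is the same under both hypotheses. Each record thus contributes the factor
$$\mathbb E\exp\big[\{(\theta-\theta')^T\Gamma^{-1}Z\}^2/s^2\big]=\big\{1-2(\theta-\theta')^T\Gamma^{-1}(\theta-\theta')/s^2\big\}^{-1/2}\le e^{C\|\theta-\theta'\|^2}.\qquad∎$$

In this appendix, $\Delta$ is the error of $\hat\Sigma$ under $P_\theta$. In contrast, $\Omega_k$, $S$ and $\mathsf A$ are computed from the covariance $\Sigma^0$ at $\theta=0$. The proof of Lemma 1(1) is unaffected by this choice. Put
$$\eta_0=(p/N)^{1/3},\qquad f_k^\circ=-\mathbb 1\{0\notin O_k\}\,(\Delta e_0)_{O_k}.$$

If $0\in O_k$, then $r_k=0$. Otherwise $r_k=e_0-\phi_k$, with $\|\phi_k\|\le C\|\theta\|$. On $E_L$, a chi-squared union bound gives $\|\xi_k\|^2\le Cp/\pi_k$ for all $k$, with conditional probability at least $0.99$. By Assumption 1 and (5), there is therefore an event $E\subseteq E_L$ of probability at least $0.88$ on which, for all $k$,
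$$\|\Delta\|\le\eta_0,\qquad\|\hat\Omega_k-\Omega_k\|\le C\Big(\eta_0+\sqrt{\frac p{n_k}}\Big),\qquad\|f_k-f_k^\circ\|\le C\Big(\eta_0\|\theta\|+\sqrt{\frac p{\pi_k^0}}\Big). \tag{9}$$
This event does not depend on the weights.

**Hadamard chains.** We exploit the familiar fact that deleting the negative entries of a Hadamard matrix greatly increases its norm. Let
$$\varepsilon=(1-\kappa^{-1/2})/4,\qquad q=2^m,\qquad\rho=\varepsilon/\sqrt q .$$
For non-zero $i,l\in\mathbb F_2^m$, put $H_{il}=1$ if $\langle i,l\rangle=1$, and $H_{il}=-1$ otherwise. Then $H$ is symmetric and each row has exactly $q/2$ positive entries. Also $\|H\|\le\sqrt q$, because $-H$ is a submatrix of the Sylvester–Hadamard matrix.

A *chain* is a centred Gaussian vector arranged in consecutive levels. Level $\ell$ has $q-1$ coordinates $(\ell,i)$, indexed by the non-zero $i\in\mathbb F_2^m$. Each level has covariance $(1-\rho^2)I+\rho^2\mathbf 1\mathbf 1^T$. Adjacent levels have cross-covariance $\rho H$, and all other cross-covariances vanish. The covariance of a chain is within $2\varepsilon+\varepsilon^2\le3\varepsilon$ of $I$ in operator norm, as required of $\Gamma$.

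The *parents* of $(\ell,i)$ are the $q/2$ coordinates $(\ell-1,l)$ with $H_{il}=1$. The *star* $(\ell,i)$ consists of the centre $(\ell,i)$ and its parents. Within a star, the parents are distributed as $\rho$ times the centre plus independent $N(0,1-\rho^2)$ variables. The precision matrix of a star therefore has quadratic form
$$\frac1{1-\rho^2}\Big(\mu x_{\rm centre}^2-2\rho\,x_{\rm centre}\sum_{\text{parents }l}x_l+\sum_{\text{parents }l}x_l^2\Big),\qquad\mu=1-\rho^2+\frac{\varepsilon^2}2\in\Big[1,\frac{33}{32}\Big]. \tag{10}$$
In particular, the regression of the centre on its parents has all coefficients equal to $\rho/\mu$. A single level has precision matrix
$$\Omega^{\rm lev}=\frac1{1-\rho^2}\Big(I-\frac{\rho^2}{\mu_0}\mathbf 1\mathbf 1^T\Big),\qquad\Omega^{\rm lev}\mathbf 1=\frac{\mathbf 1}{\mu_0},\qquad\mu_0=1+\rho^2(q-2)\le\frac{17}{16}. \tag{11}$$

### B.2 Proof of Theorem 2

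The first lemma shows that rapidly decreasing weights make the fit nearly sequential. Put $U_k=O_1\cup\dots\cup O_k$, $F_k=U_k\setminus U_{k-1}$ and $A_k=O_k\setminus F_k$.

**Lemma 5.** *Let $\eta\le c$ and $O_1=\{1\}$. Suppose that $\|\hat\Omega_k-\Omega_k\|\le\eta$ and $t_{k+1}\le\eta t_k$ for all $k$. Suppose also that $f_1=1$ and $\|f_k\|\le\eta$ for $k\ge2$. Then $u=\hat{\mathsf A}(f)$ satisfies $|u_1-1|\le C\eta$ and*
$$\big\|u_{F_k}-\Sigma^0_{F_kA_k}(\Sigma^0_{A_kA_k})^{-1}u_{A_k}\big\|\le C\eta\|u_{U_k}\|\qquad(k\ge2),$$
*where the subtracted term is zero if $A_k$ is empty.*

*Proof.* Setting the coordinates of $u$ outside $U_k$ to zero leaves the first $k$ terms of the objective unchanged. By optimality,
$$\sum_{l>k}t_l\|u_{O_l}-f_l\|^2\le C(\|u_{U_k}\|+\eta)^2\sum_{l>k}t_l .$$
No earlier pattern meets $F_k$, and $\sum_{l>k}t_l\le2\eta t_k$. Stationarity in the coordinates $F_k$ and Cauchy–Schwarz therefore give
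$$\big\|\{\hat\Omega_k(u_{O_k}-f_k)\}_{F_k}\big\|\le\frac C{t_k}\sum_{l>k}t_l\|u_{O_l}-f_l\|\le C\eta(\|u_{U_k}\|+\eta).$$
For $k=1$ this yields $|u_1-1|\le C\eta$, and hence $\|u_{U_k}\|\ge1/2$ for all $k$. For $k\ge2$ it then yields $\|(\Omega_ku_{O_k})_{F_k}\|\le C\eta\|u_{U_k}\|$. By block inversion, $(\Omega_ku_{O_k})_{F_k}$ equals $(\Omega_k)_{F_kF_k}$ times the vector in the statement. ∎

**Lemma 6.** *Let $\lambda\ge8$, $B\ge2$ and $0<\eta'\le1/(16B)$. Let $s_\ell\in\mathbb R$ and $x_\ell>0$ satisfy $x_1\le Bs_1$ and, for $\ell\ge2$,*
$$|s_\ell-\lambda s_{\ell-1}|\le\eta'x_\ell,\qquad x_\ell\le2x_{\ell-1}+|s_\ell|+\eta'x_\ell .$$
*Then $s_\ell\ge(0.95\lambda)^{\ell-1}s_1$.*

*Proof.* Suppose that $x_{\ell-1}\le Bs_{\ell-1}$. Then $(1-2\eta')x_\ell\le(2B+\lambda)s_{\ell-1}\le\frac34B\lambda s_{\ell-1}$, so $x_\ell\le0.8B\lambda s_{\ell-1}$. It follows that $s_\ell\ge0.95\lambda s_{\ell-1}$ and $x_\ell\le Bs_\ell$. The result follows by induction. ∎

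*Proof of Theorem 2.* We first construct $\Gamma$ and the patterns. In both cases below, $O_1=\{1\}$ and every other pattern contains $X_0$. We show that the hypotheses of Lemma 5, with a sufficiently small $\eta=\eta(\kappa)$, imply
$$\|u\|^2\ge c(1+2c_0\tau)^K. \tag{12}$$

*Case 1: $\kappa\ge48^2$.* Use Example 1 with $h=\sqrt\kappa/3\ge16$ and $L=K-1$, so that $p=2K-1$. For a unit vector $(x,y)$, the variance of $\sum_\ell(x_\ell W_\ell+y_\ell V_\ell)$ is
$$v^2=\|x\|^2+\|h(x+y,0)+(0,x)\|^2 .$$
This is at most $1+(\sqrt2h+1)^2\le2.2h^2$. Also $\|x\|\le v$ and $h\|x+y\|\le\sqrt2v$. Hence $1\le\sqrt2\|x\|+\|x+y\|\le\sqrt2(1+1/h)v$, which gives $v^2\ge0.44$.

Divide all $V_\ell$ and $W_\ell$ by $\sqrt h$. The eigenvalues of $\Gamma$ then lie in $[1.3\kappa^{-1/2},0.75\kappa^{1/2}]$, and (2) still holds.

Put $s_\ell=u_{W_\ell}$, $x_\ell=\|u_{U_{\ell+1}}\|$ and $\lambda=h/2\ge8$. Lemma 5 gives $s_1\ge1/2$ and $\|u_{O_2}\|\le C\eta x_1$, so $x_1\le2s_1$. Together with (2), it also gives $|s_\ell-\lambda s_{\ell-1}|\le C\eta x_\ell$. Moreover, $x_\ell\le x_{\ell-1}+|s_\ell|$. Lemma 6 now yields $\|u\|^2\ge\frac14(\kappa/40)^{K-2}$. Since $\kappa/40\ge1+\tau/20$, this proves (12).

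*Case 2: $\kappa<48^2$.* Let $q$ be the smallest power of two with $\varepsilon\sqrt q\ge17$, so that $q\le578/\varepsilon^2$. Take a chain with levels $1,\dots,L$, where $L-1=\lfloor(K-2)/(q-1)\rfloor$. Put $v=\mathbf 1/\sqrt{q-1}$. Add a root $X_1$ with unit variance, covariance $\varepsilon v$ with level 1, and zero covariance with the other levels. We still have $\|\Gamma-I\|\le3\varepsilon$.

The first pattern is $\{X_1\}$. The second consists of $X_0$, $X_1$ and level 1. These are followed by the stars of levels $2,\dots,L$, in order of level, each together with $X_0$. There are at most $K$ patterns, and $p\le2K$ once $K\ge q$.

Let $u^{(\ell)}$ be the restriction of $u$ to level $\ell$, and put $s_\ell=v^Tu^{(\ell)}$. Let $x_\ell$ be the norm of the restriction of $u$ to $X_0$, $X_1$ and the first $\ell$ levels. Lemma 5 gives $s_1\ge\varepsilon/2$ and $x_1\le2$. Since $q\le C$, Lemma 5 and (10) also give
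$$\|u^{(\ell)}-Ju^{(\ell-1)}\|\le C\eta x_\ell,\qquad J=\frac\rho{2\mu}(H+\mathbf 1\mathbf 1^T).$$
The symmetric matrix $J$ satisfies $Jv=\lambda v$, with $\lambda=\varepsilon\sqrt q/(2\mu)\ge8$. On $v^\perp$ it has norm at most one.

Lemma 6 therefore applies with $B=4/\varepsilon$, and yields
$$\|u\|^2\ge(\varepsilon^2/4)\,57^{L-1}\ge c\exp(\varepsilon^2K/150).$$
In this case $\tau=4\varepsilon^2(1+\sqrt\kappa)^2\le10^4\varepsilon^2$. Hence (12) holds with a universal $c_0$.

*Conclusion.* Consider $\theta=\pm\delta e_1$ with $\delta=c/\sqrt N$. By Lemma 4, the two laws of $\hat\Sigma$ are within $0.1$ in total variation. Under one of the two hypotheses, therefore, $\theta_1\hat\Sigma_{10}\le0$ with probability at least $0.45$. On that event $|f_1^\circ|\ge\delta$. Its intersection with $E$ has probability at least $0.33$.

On this intersection, (3) and (9) give $\|\hat\Omega_k-\Omega_k\|\le\eta$ and $\|f_k-f_k^\circ\|\le\eta\delta/2$ for all $k$. Since $f_k^\circ=0$ for $k\ge2$, we obtain $|f_1|\ge\delta/2$ and $\|f_k\|\le\eta|f_1|$ for $k\ge2$. For every $D$ in the stated range, $t_{k+1}/t_k\le8\pi^0_{k+1}/\pi^0_k\le\eta$.

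Applying (12) to $f/f_1$ and using (5) gives
$$\|\hat\beta(D)-\beta^*\|^2\ge c(1+2c_0\tau)^K/N .$$
Since $\mathcal R\le4K/N$, this is at least $(1+c_0\tau)^K\mathcal R$ when $K\ge C$. ∎

### B.3 Proof of Theorem 4

Let $m$ be the largest integer such that $K'=2^{m^2+1}\le K$, and put $q=2^m$. We use chains with levels $0,\dots,m$, each having $\nu=(m+1)(q-1)$ coordinates. Let
$$\mathbb T=\mathbb F_2\times(\mathbb F_2^m)^m,\qquad|\mathbb T|=2q^m=K' .$$
For each $w=(w_0,\dots,w_m)\in\mathbb T$, take $M=200\nu$ chains, said to be of *type* $w$. All chains are independent, and together they form $Z$. Thus $p=1+K'M\nu\le K\exp(C\sqrt{\log K})$.

The patterns are also indexed by $\mathbb T$. Pattern $k$ records $X_0$ exactly when $k_0=1$. In every chain of type $w$, it records:

- all of level 0, if $k_0\ne w_0$;
- the star $(\ell,k_\ell-w_\ell)$, if $k$ and $w$ first differ at position $\ell\ge1$;
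- nothing, if $k=w$.

These patterns are distinct and cover all covariates.

Fix any positive weights. Write $t[w_0,\dots,w_\ell]$ for the sum of $t_k$ over the indices $k$ that begin with $(w_0,\dots,w_\ell)$. The matrix $S$ is block diagonal, and all chains of type $w$ have the same block $S_w$. In $S_w$:

- the matrix $\Omega^{\rm lev}$, placed on level 0, has weight $t[w_0+1]$;
- the star $(\ell,i)$ has weight $t[w_0,\dots,w_{\ell-1},w_\ell+i]$;
- the stars of level $\ell+1$ have total weight at most $t[w_0,\dots,w_\ell]$.

By (10) and (11), the off-diagonal entries of $S$ are non-positive. Since $S$ is positive-definite, $S^{-1}=\|S\|^{-1}\sum_{n\ge0}(I-S/\|S\|)^n$ has non-negative entries.

Let $v_\ell$ be the positive unit vector that is constant on level $\ell$ and zero elsewhere. Define the *gain* of type $w$ by
$$\Lambda_w=v_m^TB_wv_0,\qquad B_w=t[w_0+1]\,S_w^{-1}\Omega^{\rm lev}.$$

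**Lemma 7.** *For all positive weights,*
$$\sum_{w\in\mathbb T}\Lambda_w^2\ge\frac{K'}{16}\Big(\frac{\varepsilon^2q}{18}\Big)^m,\qquad\text{and}\qquad\|\mathsf A(f)\|\le Cp\max_k\|f_k\|\quad\text{for all }f .$$

*Proof.* Put $g=\sqrt{q-1}\,B_wv_0$. Then $S_wg$ equals $t[w_0+1]/\mu_0$ on level 0 and zero elsewhere, so $g\ge0$. Also, $\Lambda_w$ is the average of $g$ over level $m$. Define
$$\psi_0=\frac{t[w_0+1]}{t[w_0+1]+t[w_0]},\qquad\psi_{\ell,i}=\frac{t[w_0,\dots,w_{\ell-1},w_\ell+i]}{t[w_0,\dots,w_{\ell-1},w_\ell+i]+t[w_0,\dots,w_\ell]} .$$
The diagonal entry of $(1-\rho^2)S_w$ at $(0,i)$ is at most the denominator of $\psi_0$. For $\ell\ge1$, its diagonal entry at $(\ell,i)$ is at most $\mu$ times the denominator of $\psi_{\ell,i}$.

In each equation of the system for $g$, move the off-diagonal terms to the right-hand side, where they are non-negative. Keep only those belonging to parents. This gives
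$$g_{0,i}\ge\tfrac12\psi_0,\qquad g_{\ell,i}\ge\frac\rho\mu\,\psi_{\ell,i}\sum_{l:\,H_{il}=1}g_{\ell-1,l}.$$
Iterating,
$$g_{m,i_m}\ge\frac12\Big(\frac\rho\mu\Big)^m\sum\psi_0\prod_{\ell=1}^m\psi_{\ell,i_\ell},$$
where the sum is over the $(q/2)^m$ sequences $(i_{m-1},\dots,i_0)$ of successive parents.

Now average over $w$. The factor $\psi_{\ell,i}$ depends only on $w_0,\dots,w_\ell$. The involution $w_\ell\mapsto w_\ell+i$ changes it into $1-\psi_{\ell,i}$. Its average over $w_\ell$ is therefore exactly $1/2$, whatever the weights, and the same is true of $\psi_0$. Averaging over $w_m,w_{m-1},\dots,w_0$ in turn shows that every product in the sum has mean $2^{-(m+1)}$. Hence
$$\frac1{K'}\sum_w\Lambda_w\ge\frac14\Big(\frac{\varepsilon\sqrt q}{4\mu}\Big)^m .$$
Jensen's inequality and $16\mu^2\le18$ give the first claim.

For the second, let $y$ equal $q^{\ell/2}$ on level $\ell$ of every chain, and $1$ at $X_0$. We check that every entry of $\Omega_ky_{O_k}$ on $O_k$ is at least $1/2$. By (10), the entry is at least $\mu-\varepsilon/2$ at the centre of a star, and at least $1-\varepsilon$ at a parent. By (11), it is $1/\mu_0$ on a fully recorded level 0. It is $1$ at $X_0$.

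Thus $(Sy)_j\ge\alpha_j/2$. On the other hand, $|(\sum_kt_k\Omega_kf_k)_j|\le C\alpha_j\max_k\|f_k\|$. As $S^{-1}$ has non-negative entries, $|\mathsf A(f)_j|\le Cy_j\max_k\|f_k\|$. Finally, $\|y\|\le\sqrt{pq^m}\le p$. ∎

*Proof of Theorem 4.* For signs $\omega=(\omega_w)_{w\in\mathbb T}$ with $\omega_w\in\{-1,1\}^M$, let $\theta$ equal $\delta\omega_{w,s}v_0$ on the $s$th chain of type $w$, where $\delta=c/\sqrt N$. Then $\|\theta\|\le\sqrt{p/N}$. Since $\Gamma$ is block diagonal, $\theta^T\Gamma^{-1}\theta$ does not depend on $\omega$.

*Step 1: the estimator $\hat\Sigma$ misses the signs.* Let $\hat\Theta_w$ be the $M\times\nu$ matrix whose $s$th row is the restriction of $\hat\Sigma e_0$ to the $s$th chain of type $w$. Let $\mathcal V_w\subseteq\mathbb R^M$ be its column space. We claim that, for some $\omega$, with probability at least $0.99$,
$$\operatorname{dist}(\omega_w,\mathcal V_w)^2\ge M/2\quad\text{for all }w\in\mathbb T. \tag{13}$$

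Draw $\omega$ uniformly. Let $\Pi$ be a fixed orthogonal projection of rank at most $\nu$, and let $\zeta$ be an independent standard normal vector. Then
$$\mathbb Ee^{\|\Pi\omega_w\|^2/4}=\mathbb Ee^{\omega_w^T\Pi\zeta/\sqrt2}\le\mathbb Ee^{\|\Pi\zeta\|^2/4}\le2^{\nu/2}.$$
If $\mathcal V_w$ were independent of $\omega_w$, the inequality in (13) would thus fail with probability at most $2^{\nu/2}e^{-M/8}\le e^{-M/16}$.

Condition on the signs of the other types. Compare the joint law of $\omega_w$ and $\hat\Sigma$ with the product law in which $\hat\Sigma$ is generated using $\omega_w=\mathbf 1$. By Lemma 4, the likelihood ratio has second moment at most $\exp(CN\delta^2M)$. This is at most $e^{M/32}$ for a small enough constant in $\delta$. By Cauchy–Schwarz, the true failure probability for type $w$ is at most $e^{-M/64}$.

Since $\nu\ge m^2+1$, we have $K'e^{-M/64}\le(2e^{-3})^{m^2+1}\le0.01$. Hence (13) holds with probability at least $0.99$ on average over $\omega$, and so for some fixed $\omega$.

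Fix this $\omega$, and work on the intersection of (13) with $E$. This event has probability at least $0.87$ and does not depend on the weights. The rest of the argument is deterministic and holds for all positive weights.

*Step 2: the leading term is large.* The vector $f_k^\circ$ equals $-(\Delta e_0)_{O_k}$ when $k_0=0$, and is zero otherwise. On a chain of type $w$, therefore, $\mathsf A(f^\circ)$ is obtained from the restriction of $-\Delta e_0$ by applying $B_w$ if $w_0=1$, and $I-B_w$ if $w_0=0$.

In either case, the inner product of the result with $v_m$ is a linear functional $b_w^T$ of that restriction. Since $v_m\perp v_0$, we have $|b_w^Tv_0|=\Lambda_w$. Across the $M$ chains of type $w$, these inner products form the vector
$$\delta(b_w^Tv_0)\,\omega_w-\hat\Theta_wb_w .$$
The second term lies in $\mathcal V_w$. By (13), the squared norm of this vector is at least $\delta^2\Lambda_w^2M/2$. Summing over $w$ and applying Lemma 7 gives
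$$\|\mathsf A(f^\circ)\|^2\ge\frac{cK'M}N\Big(\frac{\varepsilon^2q}{18}\Big)^m\ge\frac{cK'}\nu\Big(\frac{\varepsilon^2}{18}\Big)^m\frac pN\ge Ke^{-C\sqrt{\log K}}\,\frac pN. \tag{14}$$
The last step uses $K'\ge K2^{-(2m+1)}$ and $m\le\sqrt{\log_2K}$.

*Step 3: the remainder is small.* Condition (4) gives
$$\sqrt{p/n_k}\le\eta_0\le p^{-2},\qquad\eta_0^2\le p^{-1}\sqrt{p/N},\qquad\sqrt{p/\pi_k^0}\le p^{-1}\sqrt{p/N}.$$
By (9), it follows that $\|\hat\Omega_k-\Omega_k\|\le C\eta_0$, $\|f_k\|\le C\eta_0$ and $\|f_k-f_k^\circ\|\le Cp^{-1}\sqrt{p/N}$.

Let $\hat u=\hat{\mathsf A}(f)$. Lemma 1(1) and the second part of Lemma 7 give
$$\|\hat u-\mathsf A(f^\circ)\|\le Cp\Big\{\max_k\|f_k-f_k^\circ\|+\eta_0\big(\eta_0+\|\hat u\|\big)\Big\}\le C\sqrt{p/N}+Cp^{-1}\|\hat u\| .$$
For $K\ge C$, the bound (14) shows that the first term on the right is at most $\|\mathsf A(f^\circ)\|/2$. The second term is at most $\|\hat u\|$. Hence $\|\hat u\|\ge\|\mathsf A(f^\circ)\|/4$. The theorem now follows from (5), (14) and $\mathcal R\le2p/N$. ∎
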